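# LOCAL FITTING WITH A DATA-DEPENDENT POWER BASIS: CRITICAL POINTS AND SATURATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Einbeck (2004) found the asymptotic bias and variance of a local fit against the powers of a fixed function with nonzero derivative. We extend the first-order theory to bases which have critical points or are computed from the sample. The main case is the basis generated by a local linear pre-fit. We work on interior intervals, with a regular kernel and design and with errors having all moments. For every order $p\ge1$ of the basis, the resulting estimator attains the minimax $L_2$ rate on all Hölder balls of smoothness $s\le 7/2$. For $s>7/2$ it misses that rate for all nonrandom bandwidths between $n^{-1/3+\tau}$ and $n^{-\tau}$, $\tau>0$. The obstruction is a bias concentrated at the extrema of the regression function, whose leading constant we determine when the critical points are nondegenerate. For a pre-fit of odd degree $q-1$ the threshold is $q+3/2$.

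**Key-Words:**

- *local polynomial fitting; power basis; pre-fit; critical points; minimax rate; saturation.*

**AMS Subject Classification:**

- 62G08, 62G20.

## 1. INTRODUCTION

Local polynomial regression goes back to Stone [15] and Cleveland [1], and its asymptotic theory is given in Ruppert & Wand [14] and Fan & Gijbels [5]. Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from the model

$$Y=m(X)+\sigma(X)\,\varepsilon ,$$

where $X$ has density $f$ and $\varepsilon$ is independent of $X$, with mean zero and variance one. Let $K$ be a bounded probability density vanishing outside $[-1,1]$, and write $K_h=K(\cdot/h)/h$. Einbeck [3], [4] replaced the polynomial basis by the powers of a function $\phi$. His estimator is $\hat m(x)=\hat\gamma_0$, where $\hat\gamma=(\hat\gamma_0,\dots,\hat\gamma_p)^T$ minimizes

$$\sum_{i=1}^n\Big\{Y_i-\sum_{j=0}^p\gamma_j\big(\phi(X_i)-\phi(x)\big)^j\Big\}^2K_h(X_i-x). \tag{1.1}$$

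The main result of [4], Theorem 3.1, gives the asymptotic bias and variance of $\hat\gamma$ when $\phi$ is a fixed smooth function and $\phi'(x)\neq0$. It shows that $\phi=m$ would be ideal, which suggests taking for $\phi$ a preliminary estimate of $m$, called a *pre-fit*. But a pre-fit violates both assumptions: it depends on the responses, and its derivative vanishes near the extrema of $m$. It is left open in [4] when pre-fitting brings a significant gain and how its two bandwidths should be chosen.

The closest other work is by Park, Kim, Ruppert, Jones, Signorini & Kohn [12]. They had earlier proposed this estimator with $p=1$ and a local linear pre-fit, and obtained a bias of order $h^4$. We rely on their abstract for this description, and claim no novelty for pointwise formulas in that case. The same order is achieved by twicing and boosting (Stuetzle & Mittal [17], Di Marzio & Taylor [2], Park, Lee & Ha [13]), which are linear in the responses. Other methods use a parametric or external guide (Glad [7], Lee et al. [9], Li & Zhang [10]), or localize in an estimated covariate (Mammen, Rothe & Schienle [11]). For $p=1$, criterion (1.1) is also the unpenalized local step of the guided filter of He, Sun & Tang [8].

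A bias of order $h^4$ suggests an integrated squared error of order $n^{-8/9}$. We show that in the presence of an asymmetric nondegenerate extremum the order is $n^{-7/8}$, however large $p$ is. Conversely, $n^{-7/8}$ is attained on interior intervals uniformly over Hölder balls of smoothness $7/2$, with no condition on critical points or flat pieces. To our knowledge, both statements and the exact expansion behind them are new.

Section 2 gives the identity which takes the place of Taylor's theorem. Section 3 states the results with their precise assumptions. Section 4 contains an example, Section 5 treats the bandwidths, and Section 6 is a discussion. The longer proofs are in the Appendix.

## 2. THE LOCAL SHAPE OF A BASIS

For an absolutely continuous function $r$ on $[-1,1]$, put $\|r\|=\|r\|_\infty+\|r'\|_2$. This norm is submultiplicative. With $U_i=(X_i-x)/h$, define two measures on $[-1,1]$,

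$$\rho_x=\frac1{nh}\sum_iK(U_i)\,\delta_{U_i},\qquad \eta_x=\frac1{nh}\sum_iK(U_i)\sigma(X_i)\varepsilon_i\,\delta_{U_i}.$$

For a function $\psi$, write $\mathbf v_\psi=(1,\psi,\dots,\psi^p)^T$. A least squares fit is set to zero if it is not unique.

**Lemma 2.1.** *Let $\phi$ be any function, $a\ne0$ and $\gamma\in\mathbb R^{p+1}$, all possibly depending on the data. Put $\mathbf A=\mathrm{diag}(a^j)_{0\le j\le p}$ and*

$$\psi(u)=\frac{\phi(x+hu)-\phi(x)}a,\qquad r(u)=m(x+hu)-\sum_{j=0}^p\gamma_j\,a^j\psi(u)^j .$$

*If $\mathbf S_n=\int\mathbf v_\psi\mathbf v_\psi^T\,d\rho_x$ is invertible, then*

$$\mathbf A(\hat\gamma-\gamma)=\mathbf S_n^{-1}\Big(\int\mathbf v_\psi\, r\,d\rho_x+\int\mathbf v_\psi\,d\eta_x\Big). \tag{2.1}$$

This follows by inserting $Y_i=\mathbf v_\psi(U_i)^T\mathbf A\gamma+r(U_i)+\sigma(X_i)\varepsilon_i$ into the normal equations. We call $\psi$ the *local shape* of the basis and $r$ the *remainder*.

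For $p\geq1$, take $\gamma=(m(x),1,0,\dots,0)^T$ and put $w_x=e_1^T\mathbf S_n^{-1}\mathbf v_\psi$, where $e_1=(1,0,\dots,0)^T$. Then

$$\hat m(x)-m(x)=\int w_xr_x\,d\rho_x+\int w_x\,d\eta_x,\qquad r_x(u)=(m-\phi)(x+hu)-(m-\phi)(x), \tag{2.2}$$

and

$$\int w_x\,d\rho_x=1,\qquad\int w_x\psi^j\,d\rho_x=0\quad(1\le j\le p). \tag{2.3}$$

The limiting objects attached to a shape are

$$\mathbf S_\psi=\int\mathbf v_\psi\mathbf v_\psi^TK,\qquad\mathbf S^*_\psi=\int\mathbf v_\psi\mathbf v_\psi^TK^2,\qquad K_\psi=e_1^T\mathbf S_\psi^{-1}\mathbf v_\psi\,K .$$

The matrix $\mathbf S_\psi$ is invertible whenever $\psi$ is a nonconstant polynomial, and $K_\psi$ does not change when $\psi$ is multiplied by a nonzero constant. For $\psi(u)=u$ we obtain the usual equivalent kernel of degree $p$, which we denote by $\mathcal K$.

Finally, let $q\ge2$ be even, and let $\check m$ be the local polynomial estimator of degree $q-1$ with kernel $K$ and bandwidth $g$. The *pre-fit estimator* is (1.1) with $\phi=\check m$, **both steps using the same sample**. We write $L$ for the equivalent kernel of degree $q-1$, and put $\beta=\int u^qL(u)\,du/q!$. This constant is nonzero (Appendix, part II).

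## 3. ASYMPTOTICS

Bandwidths are nonrandom throughout. Let $\mathbb X=(X_1,\dots,X_n)$ and $\mu_j=\int u^jK(u)\,du$. Our first result requires of the basis only that its local shape converges.

**Theorem 3.1.** *Let $x_n\to x$, let $f$ and $\sigma$ be positive and continuous at $x$, and let $h\to0$, $nh\to\infty$. Let $\phi_n$, $a_n\neq0$ and $\gamma_n$ depend on the sample in any way, and define $\psi_n,r_n,\mathbf A_n$ at $x_n$ as in Lemma 2.1. Assume that $\|r_n\|<\infty$ and $\|\psi_n-\psi\|=o_P(1)$, where $\psi$ is nonrandom and $\mathbf S_\psi$ is invertible. Then*

$$\mathbf A_n(\hat\gamma-\gamma_n)=\mathbf S_\psi^{-1}\int\mathbf v_\psi r_nK+o_P(\|r_n\|)+\frac{\sigma(x)}{\sqrt{nhf(x)}}\;\mathbf z_n, \tag{3.1}$$

*where $\mathbf z_n\to N(0,\mathbf S_\psi^{-1}\mathbf S_\psi^*\mathbf S_\psi^{-1})$ in distribution. If $\phi_n,a_n,\gamma_n$ depend on $\mathbb X$ only, the first two terms give the conditional bias, and*

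$$\mathrm{Var}(\mathbf A_n\hat\gamma\,|\,\mathbb X)=\frac{\sigma^2(x)}{nhf(x)}\big(\mathbf S_\psi^{-1}\mathbf S_\psi^*\mathbf S_\psi^{-1}+o_P(1)\big).$$

Write $\partial_\phi=(1/\phi')\,d/dx$. In the setting of [4], take $x_n=x$, $a_n=h\phi'(x)$ and $\gamma_j=\partial_\phi^jm(x)/j!$. Then $\psi(u)=u$, and Taylor's theorem for $m\circ\phi^{-1}$ and its derivative gives $r_n(u)=\gamma_{p+1}(a_nu)^{p+1}+o(h^{p+1})$ in the norm $\|\cdot\|$. This recovers the variance and the leading bias in Theorem 3.1 of [4]. We do not pursue the second-order bias term given there.

### 3.1. Critical points

Let $\phi$ be a fixed $C^2$ function with $\phi'(x_*)=0\ne\phi''(x_*)$, let $m$ be $C^1$, and let $p\ge1$. At $x_n=x_*+th$, with $a_n=h^2\phi''(x_*)/2$, the limiting shape is $\psi_t(u)=2tu+u^2$. Define

$$b_p(t)=\int uK_{\psi_t}(u)\,du,\qquad B_p=\int_{-\infty}^\infty b_p(t)^2\,dt. \tag{3.2}$$

Theorem 3.1 with $\gamma_n=(m(x_n),0,\dots,0)^T$ yields

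$$\mathrm{Bias}(\hat m(x_n)|\mathbb X)=h\,m'(x_*)\,b_p(t)+o_P(h),\qquad \mathrm{Var}(\hat m(x_n)|\mathbb X)=\frac{\sigma^2(x_*)}{nhf(x_*)}\Big(\int K_{\psi_t}^2+o_P(1)\Big).$$

Thus the variance now depends on the basis. Moreover, no choice of $p$ removes the bias term of order $h$. For the kernels in condition (A) below, we prove that

$$0<B_p<\infty\qquad\text{for every }p\ge1. \tag{3.3}$$

### 3.2. The pre-fit basis away from critical points

From now on $p\ge1$, $J\subset(0,1)$ is a compact interval of positive length, and the following condition is in force.

**(A)** $K$ is symmetric, positive on $(-1,1)$, of class $C^2$ on $[-1,1]$, and $K(\pm1)=0$. The covariate takes values in $[0,1]$. The functions $f\in C^2[0,1]$ and $\sigma\in C[0,1]$ are positive, and $\varepsilon$ has finite moments of all orders.

For $k=1,3,5$ we also use the following condition, which puts no further restriction on $g/h$.

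**(B$_k$)** For some $\tau_0>0$ and all large $n$, $\;n^{-1/k+\tau_0}\le g,h\le n^{-\tau_0}$.

Put

$$\mathrm{ISE}=\int_J(\hat m-m)^2,\qquad\mathcal I=\int_J\frac{\sigma^2}f,\qquad N=n\min(g,h),$$

and, with $L_\lambda=L(\cdot/\lambda)/\lambda$,

$$V(\lambda)=\int\big(\mathcal K+L_\lambda-\mathcal K*L_\lambda\big)^2 .$$

The kernel in this integral is the one familiar from twicing [17]. It has integral one, so the continuous function $V$ is positive. Also $V(\lambda)\to\int\mathcal K^2$ as $\lambda\to\infty$, and $\lambda V(\lambda)\to\int L^2$ as $\lambda\to0$. Hence

$$V(g/h)/(nh)\asymp1/N. \tag{3.4}$$

**Theorem 3.2.** *Assume (A) and (B$_3$). Let $m\in C^{q+2}[0,1]$ with $m'\neq0$ on $J$. There are nonrandom functions $D_n=O(g^qh^2)$ such that the pre-fit estimator satisfies*

$$\Big(\frac{nhf(x)}{\sigma^2(x)V(g/h)}\Big)^{1/2}\big(\hat m(x)-m(x)-D_n(x)\big)\to N(0,1)$$

*in distribution for each $x\in J$, and*

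$$\mathrm{ISE}=\Big(\frac{V(g/h)\,\mathcal I}{nh}+\int_JD_n^2\Big)(1+o_P(1)). \tag{3.5}$$

*If $p$ is odd, $m\in C^{q+p+1}$ and $f\in C^{p+1}$, then uniformly on $J$*

$$D_n=-g^qh^{p+1}\Big(\beta\,\frac{\int u^{p+1}\mathcal K(u)\,du}{(p+1)!}\,(m')^{p+1}\,\partial_m^{p+1}m^{(q)}+o(1)\Big). \tag{3.6}$$

Under the assumptions of (3.6), the choice $g=h=n^{-1/(2q+2p+3)}$ gives $\mathrm{ISE}=O_P(n^{-(2q+2p+2)/(2q+2p+3)})$. Without critical points, therefore, a larger $p$ gives a better rate.

### 3.3. The integrated error with critical points

We call a $C^2$ function *nondegenerate on $J$* if each of its critical points $x_*\in J$ is interior to $J$ and has nonzero second derivative. There are then finitely many such points.

**Theorem 3.3.** *Assume (A).*

**(a)** *Let $m,\phi\in C^2[0,1]$, with $\phi$ fixed and nondegenerate on $J$, and let $h$ satisfy (B$_1$). Then*

$$\mathrm{ISE}=\frac{\mathcal I\int\mathcal K^2}{nh}+B_p\,h^3\sum_{x_*\in J:\ \phi'(x_*)=0}m'(x_*)^2+o_P\Big(\frac1{nh}+h^3\Big).$$

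**(b)** *Let $m\in C^{q+2}[0,1]$ be nondegenerate on $J$, and assume (B$_5$). Then the pre-fit estimator satisfies*

$$\mathrm{ISE}=\frac{V(g/h)\,\mathcal I}{nh}+\beta^2B_p\,\Delta\,g^{2q}h^3+o_P\Big(\frac1N+g^{2q}h^3\Big), \tag{3.7}$$

*where*

$$\Delta=\sum_{x_*\in J:\ m'(x_*)=0}m^{(q+1)}(x_*)^2 .$$

By (a), a smooth basis with a single misplaced extremum has best rate $n^{-3/4}$, which is worse than the local linear rate $n^{-4/5}$. This qualifies the suggestion in [4] that a wrong but smooth basis does little harm. By (b), when $\Delta>0$ the order $p$ affects only the constants.

### 3.4. Minimax rates and saturation

For $s,R>0$ and $k=\lceil s\rceil-1$, let $\mathcal H(s,R)$ be the class of functions on $[0,1]$ with $\|m^{(j)}\|_\infty\le R$ for $0\le j\le k$ and $|m^{(k)}(x)-m^{(k)}(y)|\le R|x-y|^{s-k}$. For Gaussian errors, the minimax rate of the integrated squared error on this class is $n^{-2s/(2s+1)}$ (Stone [16]).

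These functions may have infinitely many critical points, and on their flat pieces the pre-fit varies through noise alone. The next theorem, our main result, covers all of them.

**Theorem 3.4.** *Assume (A), and let $\hat m$ be the pre-fit estimator of any order $p\ge1$.*

**(a)** *Let $0<s\le q+3/2$ and $g\asymp h\asymp n^{-1/(2s+1)}$. There is a constant $C$ such that, for all large $n$ and every $m\in\mathcal H(s,R)$, some event $G$ with $P(G^c)\le Cn^{-2}$ satisfies*

$$E(\mathrm{ISE}\cdot 1_G)\le C\,n^{-2s/(2s+1)} .$$

*In particular, $\mathrm{ISE}=O_P(n^{-2s/(2s+1)})$ uniformly on $\mathcal H(s,R)$. If $\hat m$ is truncated to $[-R,R]$, its mean integrated squared error is $O(n^{-2s/(2s+1)})$ uniformly on $\mathcal H(s,R)$.*

**(b)** *If $s>q+3/2$, then $\mathcal H(s,R)$ contains a polynomial for which $n^{2s/(2s+1)}\,\mathrm{ISE}\to\infty$ in probability, for all bandwidths satisfying (B$_3$).*

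The pre-fit itself has bias of order $g^q$, which suffices for the minimax rate up to $s=q$. The second fit thus gains exactly one and a half derivatives.

## 4. AN EXAMPLE

For $p=1$, inverting the $2\times2$ matrix $\mathbf S_{\psi_t}$ gives

$$b_1(t)=-\frac{2\mu_2^2\,t}{4\mu_2t^2+\mu_4-\mu_2^2},\qquad B_1=\frac{\pi\mu_2^{5/2}}{4\sqrt{\mu_4-\mu_2^2}} .$$

If also $q=2$, then $\beta=\mu_2/2$, and (3.6) becomes

$$D_n=-\frac{\mu_2^2}4\,g^2h^2\Big(m^{(4)}-\frac{m''m'''}{m'}+o(1)\Big).$$

Take the Epanechnikov kernel, for which $\mu_2=1/5$ and $\mu_4=3/35$. Let $m(x)=x-x^3$, and let $J$ contain $x_*=1/\sqrt3$ in its interior. At a fixed $x\ne x_*$, the leading bias is $0.36\,g^2h^2\,x/(1-3x^2)$. This function is not square integrable on $J$, so the pointwise formula cannot be used to balance bias and variance.

Theorem 3.3 supplies the correct term. Here $\Delta=36$ and $B_1=(\pi/100)\sqrt{35/8}$, so the bias term in (3.7) is approximately $0.0237\,g^4h^3$. It exceeds the order $g^4h^4$ suggested by the pointwise formula by a factor $1/h$.

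## 5. NOTES ON THE TWO BANDWIDTHS

The function $\lambda^{2q}V(\lambda)^{2q+3}$ is continuous and positive, and it tends to infinity as $\lambda\to0$ or $\lambda\to\infty$. Let $\lambda_*$ be a minimizer. It depends only on $K$, $p$ and $q$. For $\Delta>0$, put

$$c_*=\Big(\frac{V(\lambda_*)\,\mathcal I}{(2q+3)\beta^2B_p\Delta\lambda_*^{2q}}\Big)^{1/(2q+4)},\qquad C_*=\frac{2q+4}{2q+3}\,\frac{V(\lambda_*)\,\mathcal I}{c_*}.$$

**Corollary 5.1.** *Assume (A). Let $m\in C^{q+2}[0,1]$ be nondegenerate on $J$, with $\Delta>0$. For all bandwidths satisfying (B$_3$), the pre-fit estimator obeys*

$$\mathrm{ISE}\ge(C_*-o_P(1))\,n^{-(2q+3)/(2q+4)} .$$

*Asymptotic equality holds for $h=c_*n^{-1/(2q+4)}$ and $g=\lambda_*h$.*

*Proof.* By passing to subsequences, it suffices to treat two cases.

If $\min(g,h)\ge n^{-1/6}$, then (3.7) applies. By (3.3) and (3.4), its remainder is negligible relative to the sum of its two leading terms. Put $g=\lambda h$ and minimize this sum, first over $h$ and then over $\lambda$. This gives the stated constants and bandwidths.

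If $\min(g,h)<n^{-1/6}$, apply (3.5) on a subinterval without critical points. It gives $\mathrm{ISE}\ge(c-o_P(1))n^{-5/6}$ for some $c>0$, which is of larger order than the asserted bound. ∎

For a local linear pre-fit and $\Delta>0$, both bandwidths should therefore be of order $n^{-1/8}$. The practical recommendation in [4] is to multiply the one-step bandwidths, which are of order $n^{-1/5}$, by factors between one and two. Asymptotically these factors have to grow like $n^{3/40}$.

## 6. DISCUSSION

The results answer, in terms of rates, the question of when pre-fitting helps. A local linear pre-fit followed by a fit with a power basis exploits smoothness up to $7/2$. Further smoothness can be exploited on intervals without critical points. Near a nondegenerate extremum with $m'''\ne0$, however, the bias of the pre-fit displaces the extremum by an amount of order $g^2$. Every power of the pre-fit is stationary at the displaced point, which explains why increasing $p$ does not improve the rate.

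These are statements about the power basis method. A local cubic fit, for instance, is minimax up to $s=4$. We have not treated boundary points, data-driven bandwidths, local constant pre-fits or multivariate covariates.

## A. APPENDIX

The letters $c,C$ denote positive constants which may change from line to line, and $n$ is always large. For a finite signed measure $\nu$ on $[-1,1]$, put $[\nu]=\sup_u|\nu([-1,u])|$. Integration by parts gives

$$\Big|\int r\,d\nu\Big|\le2\,\|r\|\,[\nu]. \tag{A.1}$$

This inequality is deterministic, so $r$ may depend on $\nu$.

### I. Proof of Theorem 3.1

By Chebyshev's inequality, $\rho_{x_n}([-1,u])\to f(x)\int_{-1}^uK$ in probability for each $u$. Monotonicity in $u$ makes the convergence uniform. By (A.1),

$$\mathbf S_n=f(x)\mathbf S_\psi+o_P(1),\qquad\int\mathbf v_{\psi_n}r_n\,d\rho_{x_n}=f(x)\int\mathbf v_\psi r_nK+o_P(\|r_n\|).$$

Kolmogorov's maximal inequality, applied given $\mathbb X$ with the $U_i$ in increasing order, yields $[\eta_{x_n}]=O_P((nh)^{-1/2})$. Another use of (A.1) gives

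$$\int(\mathbf v_{\psi_n}-\mathbf v_\psi)\,d\eta_{x_n}=o_P\big((nh)^{-1/2}\big).$$

Lindeberg's theorem shows that $\sqrt{nh}\int\mathbf v_\psi\,d\eta_{x_n}$ tends to $N(0,\sigma^2(x)f(x)\mathbf S_\psi^*)$. Now (3.1) follows from (2.1).

If $\phi_n,a_n,\gamma_n$ depend only on $\mathbb X$, the first term of (2.1) is its conditional mean. The conditional covariance is

$$\mathbf S_n^{-1}\Big\{(nh)^{-2}\sum_iK^2(U_i)\sigma^2(X_i)\,\mathbf v_{\psi_n}(U_i)\mathbf v_{\psi_n}(U_i)^T\Big\}\mathbf S_n^{-1},$$

and the middle factor equals $(nh)^{-1}(\sigma^2(x)f(x)\mathbf S^*_\psi+o_P(1))$. ∎

### II. Proof of (3.3)

Let $\pi_j$ be the monic orthogonal polynomials for the weight $K$, and put $n_j=\int\pi_j^2K$. By symmetry, $\pi_j$ has the parity of $j$, and the three-term recurrence gives $\pi_{j+2}(0)=-\pi_j(0)n_{j+1}/n_j$. Hence $\pi_j(0)\ne0$ for even $j$. In particular $q!\,\beta=-\pi_q(0)\ne0$.

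For large $|t|$, put $\theta=1/(2t)$ and replace $\psi_t$ by its multiple $\chi=u+\theta u^2$. With the Catalan numbers $\mathsf C_j$, we have $u=\sum_{j\ge1}\mathsf C_{j-1}(-\theta)^{j-1}\chi^j$. The moments $k_j(\theta)=\int\chi^jK_\chi$ are smooth in $\theta$ and vanish for $1\le j\le p$. Therefore

$$b_p(t)=\mathsf C_p(-\theta)^pk_{p+1}(\theta)+\mathsf C_{p+1}(-\theta)^{p+1}k_{p+2}(\theta)+O(|\theta|^{p+2}).$$

Since $b_p$ is continuous, $B_p$ is finite. It remains to show that $b_p\not\equiv0$. For odd $p$ this follows from $k_{p+1}(0)=-\pi_{p+1}(0)\ne0$.

Let $p$ be even. Then $k_{p+1}(0)=0$ and $k_{p+2}(0)=-\pi_{p+2}(0)$. Let $\pi^\theta$ be the monic orthogonal polynomial of degree $p+1$ for the image of $K(u)\,du$ under $\chi$. Then $k_{p+1}(\theta)=-\pi^\theta(0)$. By the Christoffel–Darboux formula, $\mathcal K=w^\circ K$ with

$$w^\circ(u)=\frac{\pi_p(0)}{n_p}\,\frac{\pi_{p+1}(u)}u .$$

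Differentiate the identity $\int\pi^\theta(\chi)w^\circ(\chi)K=0$ at $\theta=0$. The polynomial $\partial_\theta\pi^\theta$ has degree at most $p$, so its integral against $\mathcal K$ is its value at zero. This gives

$$k_{p+1}'(0)=\int u^2(\pi_{p+1}w^\circ)'K=\frac{\pi_p(0)}{n_p}\int\big(2u\pi_{p+1}\pi_{p+1}'-\pi_{p+1}^2\big)K=-(2p+1)\pi_{p+2}(0).$$

Since $\mathsf C_{p+1}=2(2p+1)\mathsf C_p/(p+2)$, the coefficient of $\theta^{p+1}$ in $b_p$ is

$$-\frac{p(2p+1)}{p+2}\,\mathsf C_p\,\pi_{p+2}(0)\neq0.\qquad∎$$

### III. The design and the pre-fit

Assume (A) and (B$_1$). Fix a compact interval $J'\subset(0,1)$ containing $J$ in its interior. Let $\Omega$ be the event that every interval $I\subset[0,1]$ satisfies

$$\Big|\frac1n\#\{i:X_i\in I\}-\int_If\Big|\le C_0\Big(\sqrt{\frac{|I|\log n}n}+\frac{\log n}n\Big).$$

For large $C_0$ we have $P(\Omega^c)\le n^{-2}$. This follows from Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$, a union bound and monotonicity. We work on $\Omega$ from now on.

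Put $\delta_b=\{\log n/(nb)\}^{1/2}$ for $b\in\{g,h\}$. If $G$ vanishes outside $[-1,1]$ and has total variation at most $C$, integration by parts gives, uniformly in $z\in J'$,

$$\frac1{nb}\sum_iG\Big(\frac{X_i-z}b\Big)=\int G(u)f(z+bu)\,du+O(\delta_b). \tag{A.2}$$

In particular $[\rho_x-\bar\rho_x]\le C\delta_h$, where $\bar\rho_x(du)=K(u)f(x+hu)\,du$.

Let $G_j(u)=u^jK(u)$ and $s_j(z)=\{ngf(z)\}^{-1}\sum_iG_j((X_i-z)/g)$. These functions are Lipschitz, and their derivatives are understood almost everywhere. Applying (A.2) to $G_j$ and $G_j'$ gives

$$s_j=\mu_j+g\frac{f'}f\mu_{j+1}+O(g^2+\delta_g),\qquad g\,s_j'=O(g^2+\delta_g). \tag{A.3}$$

The pre-fit is $\check m(z)=\sum_iW_i(z)Y_i$, where

$$W_i(z)=\frac1{ngf(z)}\,e_1^T\big(s_{j+l}(z)\big)_{0\le j,l<q}^{-1}\,(G_0,\dots,G_{q-1})^T\Big(\frac{X_i-z}g\Big).$$

Thus $W_i(z)=0$ for $|X_i-z|>g$, and otherwise

$$|W_i|+g|W_i'|\le\frac C{ng},\qquad W_i(z)=\frac{L_g(X_i-z)}{nf(X_i)}+O\Big(\frac{g+\delta_g}{ng}\Big). \tag{A.4}$$

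Put $\kappa_j(z)=\sum_iW_i(z)\{(X_i-z)/g\}^j$. Then $\kappa_0=1$, $\kappa_j=0$ for $0<j<q$, and

$$|\kappa_q-q!\beta|+g|\kappa_q'|\le C(g^2+\delta_g),\qquad|\kappa_{q+1}|+g|\kappa_{q+1}'|\le C(g+\delta_g). \tag{A.5}$$

To see this, note that $\kappa_j$ is a smooth function of the $s_l$. At the arguments $\mu_l+t\mu_{l+1}$, reflection shows that this function is even in $t$ for $j=q$ and odd in $t$ for $j=q+1$. So (A.5) follows from (A.3).

Finally, put $Z(z)=\sum_iW_i(z)\sigma(X_i)\varepsilon_i$ and $Z_x(u)=Z(x+hu)$. The Marcinkiewicz–Zygmund and Doob inequalities give, for each $l\ge2$,

$$E\big(|Z(z)|^l+|gZ'(z)|^l\,\big|\,\mathbb X\big)\le C_l(ng)^{-l/2},\qquad E\big([\eta_x]^l\,\big|\,\mathbb X\big)\le C_l(nh)^{-l/2}. \tag{A.6}$$

Consequently, for each $\tau>0$ there is an event $\Omega'\subset\Omega$ of probability at least $1-Cn^{-2}$ on which, for all $x\in J$,

$$\|Z_x\|_\infty\le n^\tau(ng)^{-1/2},\qquad\|Z_x'\|_2\le n^\tau(h/g)(ng)^{-1/2}. \tag{A.7}$$

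Indeed, by Markov's inequality, $T=\int_{J'}(|Z|^l+|gZ'|^l)$ is at most $n^2(ng)^{-l/2}$ with this probability. Hölder's inequality gives $\|Z_x\|_\infty^l\le C_lT/g$ and $\|Z_x'\|_2^l\le C_l(h/g)^lT/h$. It remains to take $l>3/\tau$.

### IV. Proof of Theorems 3.2 and 3.3

We treat Theorem 3.2 and Theorem 3.3(b) together. Below, exponents $c$ in $n^{-c}$ depend only on the bandwidth condition, and $\tau$ in (A.7) is taken sufficiently small in comparison.

**Step 1: the population pre-fit.** Let $\bar m(z)$ be the intercept of the least squares fit of a polynomial of degree $q-1$ to $u\mapsto m(z+gu)$, with weight $K(u)f(z+gu)$. The Taylor remainder of $m(z+gu)$ is $g^qT_z(u)$, where

$$T_z(u)=\frac{u^q}{(q-1)!}\int_0^1(1-t)^{q-1}m^{(q)}(z+tgu)\,dt .$$

Since $f$ and $m^{(q)}$ are $C^2$, differentiation under the integral signs shows that

$$\bar m=m+g^qH_g,\qquad H_g\to\beta m^{(q)}\ \text{ in }C^2(J').$$

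Write $\check m=\bar m+F+Z$. Then $g^{-q}F$ is the difference of the values of one smooth function at certain sums of the form (A.2) and at their expectations. The sums are those with $G=G_j$ and $G=G_jT_z$. Applying $g\,d/dz$ replaces $G$ by $-\partial_uG+g\,\partial_zG$, which still has bounded variation. Hence

$$|F|+g|F'|\le Cg^q\delta_g\le n^{-c}(ng)^{-1/2}. \tag{A.8}$$

**Step 2: the shapes.** Put $d(x)=|\bar m'(x)|+h$. In Theorem 3.2 we have $d\ge c$ on $J$. In Theorem 3.3(b), $\bar m'$ has exactly one zero $x_{*n}\to x_*$ near each critical point of $m$, and

$$d(x)\ge c\big(h+|x-x_{*n}|\big)\quad\text{in a fixed neighbourhood of }x_*. \tag{A.9}$$

Outside these neighbourhoods $d\ge c$. In particular $\int_Jd^{-2}\le C/h$.

Let $\psi_x$ and $\bar\psi_x$ be the shapes of $\check m$ and $\bar m$ with $a=h\,d(x)$. Uniformly in $x\in J$, in the norm $\|\cdot\|$,

$$\bar\psi_x(u)=\frac{\bar m'(x)\,u+h\,m''(x)\,u^2/2}{d(x)}+o\Big(\frac h{d(x)}\Big). \tag{A.10}$$

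The displayed quadratics lie in a compact set of nonconstant polynomials. Indeed, their coefficients are bounded. If $|\bar m'(x)|\ge h$, the linear coefficient has modulus at least $1/2$. Otherwise $d(x)\le2h$ and $|m''(x)|\ge c$. Equation (A.10) also shows that $\bar\psi_x$ is within $Ch/d(x)$ of one of the functions $\pm u$.

On $\Omega'$, (A.7) and (A.8) give

$$\|\psi_x-\bar\psi_x\|_\infty\le\frac{Cn^\tau}{\sqrt{ng}\;h\,d(x)},\qquad\|\psi_x-\bar\psi_x\|\le\frac{Cn^\tau}{\sqrt{n\min(g,h)^3}\;d(x)}\le n^{-c}. \tag{A.11}$$

The last inequality uses either (B$_3$) and $d\ge c$, or (B$_5$) and $d\ge h$.

Let $\bar w_x$ be defined like $w_x$, but from $(\bar\psi_x,\bar\rho_x)$. Let $w^\circ$ be the polynomial with $\mathcal K=w^\circ K$. By compactness, (A.1) and (A.11), all Gram matrices involved have uniformly bounded inverses. The identity $\mathbf S^{-1}-\mathbf T^{-1}=\mathbf S^{-1}(\mathbf T-\mathbf S)\mathbf T^{-1}$ and (A.1) now yield $\|w_x\|+\|\bar w_x\|\le C$ and

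$$\|w_x-\bar w_x\|_\infty\le C\big(\|\psi_x-\bar\psi_x\|_\infty+\delta_h\big),\qquad\Big\|w_x-\frac{w^\circ}{f(x)}\Big\|\le C\Big(\frac h{d(x)}+n^{-c}\Big). \tag{A.12}$$

**Step 3: linearization.** Define

$$\bar r_x(u)=-g^q\{H_g(x+hu)-H_g(x)\},\qquad D_n(x)=\int\bar w_x\bar r_x\,d\bar\rho_x .$$

In (2.2) we have $r_x=\bar r_x-(Z_x-Z(x))+O(n^{-c}N^{-1/2})$ in the supremum norm, and $\|\bar r_x\|\le Cg^qh$. By (A.1), (A.11) and (A.12),

$$\begin{aligned}
\int w_x\bar r_x\,d\rho_x&=D_n(x)+O\Big(\frac{n^\tau g^q}{\sqrt{ng}\,d(x)}+g^qh\delta_h\Big),\\
\int w_xZ_x\,d\rho_x&=\int\mathcal KZ_x+O\Big(\Big(\frac h{d(x)}+n^{-c}\Big)\|Z_x\|_\infty+\delta_h\|Z_x\|\Big),\\
\int w_x\,d\eta_x&=\frac1{f(x)}\int w^\circ\,d\eta_x+O\Big(\Big(\frac h{d(x)}+n^{-c}\Big)[\eta_x]\Big).
\end{aligned}$$

Here $\delta_h(1+h/g)\le n^{-c}$. Next, replace the weights in $Z$ by their leading terms in (A.4), and replace $f(x)$ by $f(X_i)$ in the last line. These replacements produce centred errors of conditional variance $O(n^{-2c}/N)$.

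Using (2.3), we arrive at $\hat m-m=D_n+\xi_n+\Theta_n$, where

$$\xi_n(x)=\frac1n\sum_iM_n(X_i-x)\frac{\sigma(X_i)\varepsilon_i}{f(X_i)},\qquad M_n=\mathcal K_h+L_g-\mathcal K_h*L_g,$$

and, by (A.6) and (A.7),

$$E\big(\Theta_n(x)^21_{\Omega'}\big)\le Cn^{2\tau}\Big\{\frac1N\Big(\frac{h^2}{d(x)^2}+n^{-2c}\Big)+\frac{g^{2q}}{ng\,d(x)^2}\Big\}.$$

In Theorem 3.2 this bound is $o(1/N)$ uniformly on $J$. In Theorem 3.3(b) its integral over $J$ is at most

$$Cn^{2\tau}\Big\{\frac{h+n^{-2c}}N+\frac{g^{2q}h^3}{ngh^4}\Big\}=o\Big(\frac1N+g^{2q}h^3\Big).$$

**Step 4: the noise.** The support of $M_n$ shrinks to zero, and

$$\|M_n\|_1\le C,\qquad\|M_n\|_\infty\le Cn/N,\qquad\|M_n\|_2^2=V(g/h)/h.$$

Thus $\mathrm{Var}\,\xi_n(x)\sim\sigma^2(x)V(g/h)/\{nhf(x)\}$ uniformly on $J$. The Lyapunov ratio is $O(N^{-1/2})$, which proves the asserted normal limit.

Regard $\xi_n$ as a sum of i.i.d. centred elements $\xi_{ni}$ of $L_2(J)$. Its covariance operator $\Gamma$ has trace $O(1/N)$. By Young's convolution inequality, its operator norm is $O(1/n)$. Hence

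$$\mathrm{Var}\Big(\int_J\xi_n^2\Big)\le n\,E\|\xi_{n1}\|_2^4+2\,\mathrm{tr}(\Gamma^2)\le\frac C{nN^2}+\frac C{nN}=o(N^{-2}).$$

Similarly $E(\int_J\xi_nD_n)^2\le Cn^{-1}\int_JD_n^2$. It follows that

$$\int_J(D_n+\xi_n)^2=\Big(\frac{V(g/h)\,\mathcal I}{nh}+\int_JD_n^2\Big)(1+o_P(1)). \tag{A.13}$$

Together with Step 3, this proves (3.5).

**Step 5: the bias.** We have

$$D_n(x)=-g^qh\,H_g'(x)\int u\,\bar w_x\,d\bar\rho_x+O(g^qh^2).$$

The integral is $O(h/d(x))$, because $\int\bar\psi_x\bar w_x\,d\bar\rho_x=0$ and $\bar\psi_x$ is within $Ch/d(x)$ of $\pm u$. Hence $|D_n|\le Cg^qh^2/d$.

At $x=x_{*n}+th$, (A.10) shows that $\bar\psi_x$ tends to a nonzero multiple of $2tu+u^2$. Therefore

$$\frac{D_n(x_{*n}+th)}{g^qh}\to-\beta\,m^{(q+1)}(x_*)\,b_p(t).$$

In the neighbourhood (A.9), the left side is bounded in modulus by $C/(1+|t|)$. The rest of $J$ contributes $O(g^{2q}h^4)$ to $\int_JD_n^2$. Dominated convergence gives

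$$\int_JD_n^2=\big(\beta^2B_p\Delta+o(1)\big)g^{2q}h^3 .$$

With (A.13) and Step 3, this proves (3.7).

Under the assumptions of (3.6), both $H_g\to\beta m^{(q)}$ and $\bar m\to m$ hold in $C^{p+1}$. Expand $H_g\circ\bar m^{-1}$ at $\bar m(x)$ to order $p+1$. The terms of degrees $1,\dots,p$ integrate to zero against $\bar w_x\,d\bar\rho_x$, and the density of this measure tends uniformly to $\mathcal K$. The term of degree $p+1$ gives (3.6).

For Theorem 3.3(a), use Steps 2–5 with $\bar m=\phi$ and $F=Z=0$. Replace $g^qH_g$ by $\phi-m$, replace $m''$ by $\phi''$ in Step 2, and take $M_n=\mathcal K_h$ and $N=nh$. Now $\psi_x=\bar\psi_x$, so (A.11) is not needed and (B$_1$) suffices. The first error term in Step 3 becomes $O(h\delta_h)=o(N^{-1/2})$. Since $(m-\phi)'(x_*)=m'(x_*)$, Step 5 gives $D_n(x_*+th)/h\to m'(x_*)b_p(t)$, with the same domination. ∎

### V. Proof of Theorem 3.4

For (b), take $x_*$ interior to $J$, and let $m$ be a small positive multiple of

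$$(x-x_*)^2+(x-x_*)^{q+1}/(q+1).$$

This polynomial belongs to $\mathcal H(s,R)$. Its only critical point in $[0,1]$ is $x_*$, which is nondegenerate, and $\Delta>0$. Corollary 5.1 gives the assertion, since $2s/(2s+1)>(2q+3)/(2q+4)$.

We turn to (a). Put $\zeta=(nh)^{-1/2}\asymp h^s$ and $\lambda=g/h\asymp1$. All constants below are uniform in $m\in\mathcal H(s,R)$ and $x\in J$.

**Step 1: the pre-fit is a polynomial up to the noise level.** Let $Q_x(u)=\sum_{j\le k}m^{(j)}(x)(hu)^j/j!$, where $k=\lceil s\rceil-1\le q+1$. For $|X_i-x|\le g+h$ we have $m(X_i)=Q_x(U_i)+O(h^s)$. Moreover,

$$\sum_iW_i(x+hu)\,Q_x(U_i)=\sum_j\frac{\lambda^j}{j!}\,\kappa_j(x+hu)\,Q_x^{(j)}(u),\qquad\|Q_x^{(j)}\|\le Ch^j .$$

By (A.4) and (A.5), the function $\phi_x(u)=\check m(x+hu)$ therefore satisfies

$$\phi_x=Q_x+\beta\lambda^qQ_x^{(q)}+F_x+Z_x,\qquad\|F_x\|\le C(h^s+h^{q+2}+h^q\delta_g)\le C\zeta. \tag{A.14}$$

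**Step 2: the noise keeps the basis from being too flat.** We claim that for every interval $I\subset J'$ of length $h/4$, every integer $l\ge1$ and all $y>0$,

$$P\big(\mathrm{osc}_I\,\check m\le y\zeta\,\big|\,\mathbb X\big)\le C_l\,(y+\zeta)^l. \tag{A.15}$$

Here osc denotes maximum minus minimum.

Choose $z_0<\dots<z_l$ in $I$ with spacing $\min(g,h)/(4l)$. Condition on $\mathbb X$ and on the errors with $X_i\le z_{j-1}+g$. This fixes $\check m(z_0),\dots,\check m(z_{j-1})$. The increment $\check m(z_j)-\check m(z_{j-1})$ is then a constant plus

$$\sum_{z_{j-1}+g<X_i\le z_j+g}W_i(z_j)\,\sigma(X_i)\,\varepsilon_i .$$

Since $L$ is a nonzero polynomial times $K$, it vanishes identically on no subinterval of $[-1,1]$. By (A.2) and (A.4), the sum has variance at least $c_l\zeta^2$, while its weights are $O(\zeta^2)$. By the Berry–Esseen theorem, the increment has modulus at most $y\zeta$ with conditional probability at most $C_l(y+\zeta)$. Multiplying these bounds over $j=1,\dots,l$ proves (A.15).

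Now put

$$a_x=\mathrm{osc}_{[-1/2,1/2]}\,\phi_x,\qquad\psi_x=\frac{\phi_x-\phi_x(0)}{a_x},\qquad\Lambda_x=1+\|\psi_x\|,$$

with $\Lambda_x=\infty$ if $a_x=0$. On polynomials of degree at most $q+1$ vanishing at zero, the oscillation over $[-1/2,1/2]$ is a norm equivalent to $\|\cdot\|$. So (A.14) implies

$$\Lambda_x\le C\Big(1+\frac{\zeta+\|Z_x\|}{a_x}\Big). \tag{A.16}$$

For large $y$, the event $\Lambda_x>y$ thus forces $a_x\le\zeta y^{-1/2}$ or $\|Z_x\|\ge c\,\zeta y^{1/2}$. By (A.6) and Minkowski's inequality, $\|Z_x\|/\zeta$ has bounded conditional moments of every order. With (A.15), we obtain for every $l$

$$P(\Lambda_x>y\,|\,\mathbb X)\le C_l\,y^{-l},\qquad1\le y\le\zeta^{-2}. \tag{A.17}$$

Every interval $[x-h/2,x+h/2]$ contains a cell of a fixed grid of mesh $h/4$. Apply (A.15) to these $O(1/h)$ cells, with $y=\zeta^{1/4}$ and $l$ large, and apply (A.7) with $\tau$ small. This gives an event $G\subset\Omega$ with $P(G^c)\le Cn^{-2}$ on which $a_x\ge\zeta^{5/4}$ and $\|Z_x\|\le\zeta^{7/8}$ for all $x\in J$. By (A.16) and (A.17),

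$$\Lambda_x\le\zeta^{-1/2}\ \text{ on }G,\qquad E(\Lambda_x^l\,1_G)\le C_l\ \text{ for every }l. \tag{A.18}$$

**Step 3: the Gram matrix.** Work on $G$. The range of $\psi_x$ on $[-1/2,1/2]$ is an interval $[y_0,y_0+1]$ containing zero. Choose $u_0,\dots,u_p\in[-1/2,1/2]$ with $\psi_x(u_j)=y_0+j/p$, and put

$$I_j=\{u:|u-u_j|\le(4p\Lambda_x)^{-2}\}\subset[-3/4,3/4].$$

Since $|\psi_x(u)-\psi_x(u')|\le\Lambda_x|u-u'|^{1/2}$, the sets $\psi_x(I_j)$ lie in $[-2,2]$ and are at mutual distance at least $1/(2p)$. Also $nh\Lambda_x^{-2}\ge\zeta^{-1}$, which grows like a power of $n$. The definition of $\Omega$ and the positivity of $K$ therefore give $\rho_x(I_j)\ge c\Lambda_x^{-2}$.

Let $P$ be a polynomial of degree at most $p$ whose coefficient vector has length one. For each $j$, choose a point of $\psi_x(I_j)$ at which $|P|$ is smallest. Lagrange interpolation at these points shows that $|P\circ\psi_x|\ge c$ throughout at least one $I_j$. Hence the smallest eigenvalue of $\mathbf S_n$ is at least $c\Lambda_x^{-2}$, and

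$$\|w_x\|\le C\Lambda_x^{p+2}. \tag{A.19}$$

**Step 4: a pointwise bound.** If $s\le q+1$, then $Q_x^{(q)}$ is constant, and (A.14) gives $\|r_x\|_\infty\le C(\zeta+\|Z_x\|)$. By (2.2), (A.1) and (A.19),

$$|\hat m(x)-m(x)|\le C\Lambda_x^{p+2}\big(\zeta+\|Z_x\|+[\eta_x]\big).$$

By (A.6), (A.18) and the Cauchy–Schwarz inequality, the second moment of the right side on $G$ is $O(\zeta^2)$. This proves (a) for $s\le q+1$.

Now let $q+1<s\le q+3/2$. Put

$$\alpha_j=h^j|m^{(j)}(x)|,\qquad\omega(x)=\min\Big(1,\frac{\alpha_2+\dots+\alpha_{q+1}}{\alpha_1}\Big),$$

with $\omega(x)=1$ if $\alpha_1=0$. The remainder $r_x$ has the single additional term $-\beta\lambda^qh^{q+1}m^{(q+1)}(x)\,u$. We must therefore bound $\alpha_{q+1}|\ell_x|$, where $\ell_x=\int u\,w_x\,d\rho_x$.

By (A.19), $|\ell_x|\le C\Lambda_x^{p+2}$. Further, (A.14) gives

$$\phi_x(u)-\phi_x(0)=h\,m'(x)\,u+O\big(\alpha_2+\dots+\alpha_{q+1}+\zeta+\|Z_x\|\big).$$

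By (2.3), the left side integrates to zero against $w_x\,d\rho_x$. Hence

$$\alpha_1|\ell_x|\le C\Lambda_x^{p+2}\big(\alpha_2+\dots+\alpha_{q+1}+\zeta+\|Z_x\|\big).$$

Use the first bound if $\omega(x)=1$. Use the second otherwise, noting that then $\alpha_{q+1}\le\alpha_1$. In both cases

$$\alpha_{q+1}|\ell_x|\le C\Lambda_x^{p+2}\big(\alpha_{q+1}\omega(x)+\zeta+\|Z_x\|\big).$$

Taking moments as before, we obtain

$$E\big\{(\hat m(x)-m(x))^2\,1_G\big\}\le C\big\{\zeta^2+h^{2q+2}\,m^{(q+1)}(x)^2\,\omega(x)^2\big\}.$$

With $\vartheta=s-q-1\in(0,1/2]$, it remains to prove the deterministic inequality

$$\int_0^1\big(m^{(q+1)}\big)^2\omega^2\le Ch^{2\vartheta}. \tag{A.20}$$

**Step 5: the last half derivative.** We use a stopping argument of Whitney type. Related estimates for derivatives near zeros occur in work on roots of smooth functions; see Ghisi & Gobbino [6].

Call a dyadic interval $I\subset[0,1]$ *good* if $|I|\ge h$ and $\inf_I|m^{(q+1)}|\ge R|I|^\vartheta$. The maximal good intervals have disjoint interiors. A point outside their union lies in a dyadic interval of length in $[h,2h)$ which is not good. At such a point $|m^{(q+1)}|\le2R(2h)^\vartheta$, so these points contribute $O(h^{2\vartheta})$ to (A.20).

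On a maximal good interval $I$, the Hölder condition gives

$$\sup_I|m^{(q+1)}|\le2\inf_I|m^{(q+1)}|,\qquad\sup_I|m^{(q+1)}|\le2R(2|I|)^\vartheta. \tag{A.21}$$

The second bound holds because the parent of $I$ is not good, and it is immediate for $I=[0,1]$. We claim that

$$\int_I\omega^2\le Ch. \tag{A.22}$$

By Rolle's theorem, $m'$ and $m''$ have together at most $2q-1$ zeros in $I$. For $x\in I$, let $e=e(x)$ be the distance from $x$ to the set formed by these zeros and the endpoints of $I$. Suppose $e>0$. Then $|m'|$ is monotone on $(x-e,x+e)$, so $|m'|\le|m'(x)|$ on an interval $I'$ of length $e$ with endpoint $x$.

A $q$-th divided difference of $m'$ at equally spaced points of $I'$ shows that $\inf_{I'}|m^{(q+1)}|\le C|m'(x)|e^{-q}$. By (A.21), the supremum obeys the same bound with $2C$ in place of $C$. The Taylor polynomial of $m'$ at $x$ of degree $q-1$ is therefore bounded by $C|m'(x)|$ on $I'$. Equivalence of norms on polynomials now gives

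$$|m^{(j)}(x)|\le C\,|m'(x)|\,e^{1-j},\qquad2\le j\le q+1 .$$

Thus $\omega(x)\le C\min(1,h/e(x))$. Since $e(x)$ is the distance to a set of at most $2q+1$ points, (A.22) follows.

By (A.21) and (A.22), the maximal good intervals contribute to (A.20) at most

$$C\sum_I|I|^{2\vartheta}h=Ch^{2\vartheta}\sum_I|I|\Big(\frac h{|I|}\Big)^{1-2\vartheta}\le Ch^{2\vartheta}.$$

The last step uses $|I|\ge h$ and $2\vartheta\le1$, that is, $s\le q+3/2$. This proves (A.20) and the theorem. ∎
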